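\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newtheorem*{Notation}{Notation}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\tb}{\overline\tau}
\allowdisplaybreaks

\title{One Noisy Boundary Sensor Matches Full Information in the Mean-Square Stabilization of a Reaction-Diffusion PDE with Markov Input Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers a linear reaction-diffusion equation on an interval whose Dirichlet input arrives after a random delay. The delay is a Markov chain with finitely many known positive values and known bounded transition rates, which may vary in time. Its realization is not measured, and its values need not be close to one another. We prove that the plant is uniformly exponentially stabilizable in mean square from a noisy measurement of the flux at the uncontrolled end if and only if it is so stabilizable by some causal controller that sees both the whole state and the delay. The supremum of the achievable decay rates is the same in both cases. For each prescribed rate, the equivalence also holds for an interior point sensor at all but finitely many positions. The controller adds a small marker to its own commands and reads the delay back through a finite-memory filter. We also determine what the missing information costs a stabilizable plant. Take a quadratic cost on the input and on finitely many modes, including the unstable ones. Suppose that the initial state is known and that the delay is disclosed only during a start-up period. Under worst-case sensor noise of mean energy $\sigma^2$, the least excess over the full-information cost is $(\kappa d^2/4+o(1))/\log(1/\sigma)$ as $\sigma\to0$. Here $d$ is the distance from the actuator to the sensor, and $\kappa$ is the expected sum of the squared jumps of the full-information optimal control after start-up.
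\end{abstract}

\section{Introduction}

\subsection{Boundary control of parabolic PDEs with input delays}
A known constant delay at the boundary of a reaction-diffusion equation can be compensated by backstepping \cite{Krstic} or by a predictor for the unstable modes \cite{PT}. Observer-based versions are given in \cite{KF,LP}. Guan, Qi and Diagne \cite{GQD} let the delay be a finite Markov chain. Building on the work of Kong and Bresch-Pietri \cite{KB} for ordinary differential equations, they study the controller of \cite{Krstic} when the whole state is measured and the delay stays close to a nominal value in mean square. They leave open the compensation of a stochastic delay from boundary measurements. Recent work on hyperbolic systems with jumping parameters and a constant input delay also assumes a small mismatch with a nominal model \cite{ZCYL}.

With a single sensor, the random delay becomes an obstacle to estimation as well as to prediction. An observer needs the input that has reached the plant, and this input depends on the unmeasured delay. Moreover, a jump of the delay leaves only a trace of size about $e^{-d^2/(4t)}$ at distance $d$ after a short time $t$, while the unstable modes keep growing. It is natural to expect that a distant noisy sensor tolerates less randomness than full information does. We show that it tolerates exactly as much.

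\subsection{Control of finite-dimensional systems with hidden modes}
When the state and the mode of a Markov jump linear system are observed, stabilizability is decided by a linear-quadratic problem \cite{JC}. Withholding information generally changes the answer. Over a lossy link without acknowledgments, the separation principle fails \cite{Sch}. For time-invariant linear controllers and independent random delays in discrete time, the stabilizability condition deteriorates with the relative degree and the nonminimum-phase zeros of the plant \cite{LLS}. For discrete-time jump systems, hiding the mode can destroy stabilizability \cite{XG}.

The closest positive result is due to Guo \cite{Guo}. For finite-dimensional continuous-time jump systems, hiding the mode does not affect stabilizability, provided that the whole state is observed without error, the chain is homogeneous and irreducible, and the modes satisfy a distinguishability condition. Earlier, Epstein, Shi and Murray \cite{ESM} constrained the control so that the loss of a packet can be recognized from the output. They require a measured state that is directly driven by the input. Neither result applies to a transfer function that decays faster than every power of the frequency and is observed in noise.

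\subsection{Contributions}
We assume throughout that the plant, the possible delay values and the bounded transition rates are known.

Theorem \ref{th1} answers the boundary measurement question of \cite{GQD} with a necessary and sufficient condition. If any full-information controller achieves uniform mean-square decay faster than a given rate, then so does a sampled-data controller that sees only $u_x(0,t)$ plus noise, and it has a finite gain from the noise. There is no nominal delay, no smallness assumption and no distinguishability assumption. For the given rate, the same holds for an interior point sensor away from finitely many positions, even when its transfer function has zeros in the right half-plane.

Theorem \ref{th2} shows where the distant sensor does matter. For a quadratic cost on the input and the slow modes, with a known initial state and an informed start-up, it gives the exact leading term of the minimax excess cost over all causal controllers. The excess is of order $1/\log(1/\sigma)$ whenever the constant $\kappa$ is nonzero, and Proposition \ref{pr:ex} gives cases where it is. For comparison, the filtering error of a chain observed directly in white noise of amplitude $\sigma$ is of order $\sigma^2\log(1/\sigma)$ \cite{KZ}.

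Several ingredients are borrowed. Our filters use the moment method \cite{FR} and the flatness of the heat equation \cite{LMR}; related finite-memory filters appear in fault diagnosis \cite{FD}. Shaping the input to reveal its own fate is the idea of \cite{ESM}. The observation that a wrong decision implies either a recent jump or a state at the noise level is used in \cite{XG,Guo}.

Section \ref{s2} constructs the controller, and Section \ref{s3} shows that the closed loop is well defined. Sections \ref{s4} and \ref{s5} contain the two theorems. Section \ref{s6} treats slow and fast switching, and Section \ref{s7} concludes. Two supporting lemmas are proved in the appendices.

\begin{Notation}
The Laplace transform of a kernel $\psi$ is $\widehat\psi$, and $*$ denotes convolution on $[0,\infty)$. The constants $C,c>0$ may change from line to line. They never depend on time, the initial data, the noise or the sampling period $w$. Ties are broken in favor of the smallest index.
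\end{Notation}

\section{Output-Feedback Boundary Control Design}\label{s2}

\subsection{Problem statement}
Let $\lambda>0$ and $0<\tau_1<\dots<\tau_r=\tb$, and put $L=\tb+1$. The plant is
\begin{equation}\label{plant}
u_t=u_{xx}+\lambda u,\qquad u(0,t)=0,\qquad u(1,t)=v(t):=U(t-\tau_{\theta(t)}),
\end{equation}
for $x\in(0,1)$. The actuator state is the history $\eta_t(a)=U(t+a)$, $a\in[-\tb,0]$. The initial data $u_0\in L^2(0,1)$ and $\eta_0\in L^\infty(-\tb,0)$ are deterministic.

\begin{Assumption}\label{as1}
The mode $\theta(t)\in\{1,\dots,r\}$ is a right-continuous Markov chain with respect to a filtration $(\F_t)$. Its transition rates are measurable and satisfy $|q_{ij}(t)|\le q^\star$.
\end{Assumption}

In particular, given $\F_s$, the probability of a jump in $(s,t]$ is at most $q^\star(t-s)$.

The sensor is at $x_0\in[0,1)$, at distance $d=1-x_0$ from the actuator. It delivers
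\[
y=y^\circ+n,\qquad
y^\circ(t)=\begin{cases}u_x(0,t),&x_0=0,\\ u(x_0,t)/x_0,&x_0>0.\end{cases}
\]
The noise $n$ is any $(\F_t)$-progressive process with $\E\int_0^Tn^2<\infty$ for all $T$. It may depend on the past of the delay and of the state.

An \emph{output-feedback controller} is a measurable causal map from $y$ to a locally square-integrable $U$. A \emph{full-information control} is any locally square-integrable process $U$ that is progressive for the filtration of $\theta$, and it may depend on the initial data. Every causal feedback of the state and the delay, linear or not, produces a full-information control.

Let $u_m$ be the coefficient of $u$ on $\sqrt2\sin(m\pi x)$. Separation of variables gives
\begin{equation}\label{modal}
\dot u_m=\mu_mu_m+b_mv,\qquad
y^\circ(t)=\sum_{m\ge1}c_me^{\mu_mt}u_m(0)+(g*v)(t),
\end{equation}
where $\mu_m=\lambda-m^2\pi^2$, $b_m=(-1)^{m+1}\sqrt2\,m\pi$ and $c_m=\sqrt2\sin(m\pi x_0)/x_0$. The impulse response is $g(t)=\sum_mb_mc_me^{\mu_mt}$ for $t>0$. It is bounded near $t=0$, and
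\begin{equation}\label{tf}
\widehat g=\frac{\mathcal N}{\mathcal D},\qquad
\mathcal N(s)=\frac{\sinh(x_0\sqrt{s-\lambda})}{x_0\sqrt{s-\lambda}},\qquad
\mathcal D(s)=\frac{\sinh\sqrt{s-\lambda}}{\sqrt{s-\lambda}}.
\end{equation}
For $x_0=0$ these formulas are read as limits, so that $\mathcal N=1$.

Fix a rate $\alpha\ge0$ and an integer $N\ge1$ with $2\mu_{N+1}<-\alpha$. The vector $z=(u_1,\dots,u_N)^T$ satisfies $\dot z=Az+Bv$, with $A=\operatorname{diag}(\mu_1,\dots,\mu_N)$ and $B=(b_1,\dots,b_N)^T$.

\begin{Assumption}\label{as2}
$\mathcal N(0)\ne0$, and $c_m\ne0$ for $m\le N$.
\end{Assumption}

The boundary sensor always satisfies Assumption \ref{as2}. Only finitely many interior positions violate it.

\subsection{The full-information predictor}
To define the optimal gain, we allow impulses in the history. A state is a pair $X=(\zeta,\eta)$, where $\zeta\in\R^N$ and $\eta$ is a finite signed measure on $[-\tb,0]$. Its norm $\|X\|$ is $|\zeta|$ plus the total variation of $\eta$. Functions are identified with densities. The motion from $X$ at time $t$ is
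\begin{align}
z(s)&=e^{A(s-t)}\zeta+\int \Phi_t(s,t+a)\,\eta(da)+\int_t^s\Phi_t(s,a)U(a)\,da,\label{motion}\\
\Phi_t(s,a)&=\sum_{j=1}^r\mathbf 1\{t<a+\tau_j\le s,\ \theta(a+\tau_j)=j\}\,e^{A(s-a-\tau_j)}B.\nonumber
\end{align}
This agrees with \eqref{modal} when $\eta$ is a function. The state $X(s)$ consists of $z(s)$ and the shifted history. Define
\[
V(t,i,X)=\inf_U\ \E\Big[\int_t^\infty e^{\alpha(s-t)}\big(|z(s)|^2+U(s)^2\big)ds\ \Big|\ \theta(t)=i\Big],
\]
where the infimum is over full-information controls. The condition that will characterize stabilizability is
\begin{equation}\label{R}
\sup\{V(t,i,(\zeta,0)):\ t\ge0,\ 1\le i\le r,\ |\zeta|\le1\}<\infty .
\end{equation}

\begin{Lemma}\label{le:lq}
Under Assumption \ref{as1} and \eqref{R}, we have $V(t,i,X)\le C\|X\|^2$. There are linear functionals $K(t,i)$, with $|K(t,i)X|\le C\|X\|$, that have the following properties. Consider a motion with an integrable history and an $(\F_t)$-progressive control such that $\E\int_0^TU^2<\infty$ for all $T$. Put
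\[
\xi(t)=U(t)-K(t,\theta(t))X(t),\quad W(t)=\E V(t,\theta(t),X(t)),\quad f(t)=\E\big(|z(t)|^2+U(t)^2\big).
\]
Then, for $t\le t'$,
\begin{equation}\label{id}
e^{\alpha t'}W(t')-e^{\alpha t}W(t)=\int_t^{t'}e^{\alpha s}\big(\E\xi(s)^2-f(s)\big)ds .
\end{equation}
For every $j$ and $0\le t'-t<\tau_1$, we have pathwise
\begin{equation}\label{lip}
|K(t',j)X(t')-K(t,j)X(t)|\le C(t'-t)\|X(t)\|+C\int_t^{t'}\big(|U(s)|+|v(s)-U(s-\tau_j)|\big)ds .
\end{equation}
The feedback $U=K(t,\theta(t))X(t)$ is optimal. The constants depend on the rates only through upper bounds for $q^\star$ and for the supremum in \eqref{R}.
\end{Lemma}

The proof is in Appendix \ref{apA}. We call $\xi$ the \emph{defect} of a control. The design below keeps the defect small without access to $X$ or $\theta$.

\subsection{Finite-memory filters and controller design}
\begin{Lemma}\label{le:fil}
Let Assumption \ref{as2} hold, and let $0<\ell\le1$.
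\begin{enumerate}
\item[(a)] There is a kernel $\psi_\ell$, supported in $[0,\ell]$ and bounded by $e^{C/\ell}$, with the following property. If $t>\ell$ and $v$ is constant on $(t-\ell,t)$, then $(\psi_\ell*y^\circ)(t)$ equals that constant.
\item[(b)] There are bounded $\R^N$-valued kernels $\Psi,\Theta$, supported in $[0,1]$, such that $z(t)=(\Psi*y^\circ+\Theta*v)(t)$ for $t>1$.
\item[(c)] There is a kernel $\chi_\ell$, supported in $[0,\ell]$, bounded by $e^{C/\ell}$ and equal to $1$ on $[0,\ell/2]$, such that $\chi_\ell*g$ is supported in $[0,\ell]$ and $\chi_\ell*y^\circ=(\chi_\ell*g)*v$ on $(\ell,\infty)$.
\item[(d)] Let $F(a)=\int_0^a\int_0^sg$ for $a>0$, and $F(a)=0$ otherwise. The function $g$ is positive near $0$, and as $a\downarrow0$,
\[
\log g(a)\sim\log F(a)\sim-\frac{d^2}{4a},\qquad
(\log F)'(a)\sim\frac{d^2}{4a^2},\qquad
(\log F)''(a)\sim-\frac{d^2}{2a^3}.
\]
\end{enumerate}
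\end{Lemma}

The proof is in Appendix \ref{apB}. Parts (c) and (d) are needed only in Section \ref{s5}.

Choose a sampling period $w\le\frac14\min\{1,\tau_1,\tau_2-\tau_1,\dots,\tau_r-\tau_{r-1}\}$, and let $t_k=kw$. The command takes a constant value $U_k$ on each cell $I_k=[t_k,t_{k+1})$.

The points congruent to some $\tau_j$ modulo $w$ cut $I_{k-1}$ into at most $r+1$ pieces. Hence $I_{k-1}$ contains an open window $O_k$ of length $\ell_0=w/(r+1)$ such that each $O_k-\tau_j$ lies in a single cell. Denote the index of that cell by $l(k,j)$, and the right endpoint of $O_k$ by $s_k$.

Let $t_{k_0}$ be the first grid point after $L+1$. Set $U=\hat v=0$ on $[0,t_{k_0})$. At each $t_k$ with $k\ge k_0$, compute
\begin{align}
\hat\theta_k&=\arg\min_j\big|(\psi_{\ell_0}*y)(s_k)-U_{l(k,j)}\big|,
&\hat v(s)&=U(s-\tau_{\hat\theta_k})\quad(s\in I_k),\label{read}\\
\hat z_k&=(\Psi*y+\Theta*\hat v)(t_k),
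&\rho_k&=|\hat z_k|+\int_{t_k-L}^{t_k}|U|,\label{obs}\\
U_k&=K(t_k,\hat\theta_k)(\hat z_k,\eta_{t_k})+p_kw\rho_k.\label{law}
\end{align}
We call $\hat\theta_k$ a \emph{reading} and $p_kw\rho_k$ the \emph{marker}. The integer $p_k\in\{0,\dots,r^2\}$ is the smallest one for which
\begin{equation}\label{mark}
|U_k-U_l|\ge\tfrac12w\rho_k\quad\text{whenever }|t_k-t_l-(\tau_j-\tau_i)|<w\text{ for some }i<j .
\end{equation}

\begin{Remark}
The marker keeps apart the $r$ commands that could be arriving at any given moment. The filter $\psi_{\ell_0}$ has a very large gain, and its output is meaningless when the delay jumps inside $O_k$. That output is used only to select an index, so its size never enters the command.
\end{Remark}

\section{Well-posedness Study}\label{s3}
Define
\[
S(t)=|z(t)|+\int_{t-L}^t|U|\quad(t\ge1),\qquad \nu(a,b)=\|n\|_{L^2(a,b)} .
\]
Since $|v(s)|\le\sum_j|U(s-\tau_j)|$, variation of constants gives, for any control and any $D>0$,
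\begin{equation}\label{Sbasic}
\|X(t)\|^2\le S(t)^2\le C\int_{t-L}^t(|z|^2+U^2),\qquad
S(t)\le C_D\Big(S(s)+\int_s^t|U|\Big).
\end{equation}
The first bound is for $t\ge L$, and the second is for $1\le s\le t\le s+D$.

\begin{Proposition}\label{pr:wp}
Under Assumptions \ref{as1}, \ref{as2} and \eqref{R}, the closed loop \eqref{plant}, \eqref{read}--\eqref{mark} has a unique adapted solution, with $u\in C([0,\infty);L^2(0,1))$ almost surely. For $k\ge k_0$,
\begin{align}
|U(s-\tau_i)-U(s-\tau_j)|&\ge\tfrac12w\rho_k &&\text{if } i<j,\ s-\tau_i\in I_k,\label{sep}\\
S(t_k)&\le C\big(\rho_k+\nu(t_k-1,t_k)\big),\label{Srho}\\
\rho_k+|U_k|&\le C\big(S(t_k)+\nu(t_k-1,t_k)\big),\label{rhoS}\\
S(t)+|U(t)|&\le C_D\big(S(t_k)+\nu(t_k-1,t)\big)&&\text{if } t_k\le t\le t_k+D.\label{grow}
\end{align}
\end{Proposition}

\begin{proof}
Condition \eqref{mark} involves at most $r(r-1)$ indices $l$, all smaller than $k$. Each of them excludes at most one value of $p_k$. Thus $p_k$ exists, and the recursion determines an adapted, locally bounded $U$. The kernel from $v$ to $u$ has $L^2(0,1)$ norm $(\sum_mb_m^2e^{2\mu_mt})^{1/2}=O(t^{-3/4})$ near $t=0$. It is locally integrable, so $u$ is continuous.

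If $s-\tau_i\in I_k$ and $s-\tau_j\in I_l$, then $|t_k-t_l-(\tau_j-\tau_i)|<w$. This proves \eqref{sep}. By Lemma \ref{le:fil}(b),
\begin{equation}\label{err}
|\hat z_k-z(t_k)|\le C\nu(t_k-1,t_k)+C\int_{t_k-1}^{t_k}|v-\hat v| .
\end{equation}
Whatever the readings are, the last integral is at most $r\int_{t_k-L}^{t_k}|U|$. Together with $|U_k|\le C\rho_k$, this gives \eqref{Srho} and \eqref{rhoS}. Finally, insert \eqref{rhoS} in the second bound of \eqref{Sbasic}. The discrete Gronwall inequality gives \eqref{grow}.
\end{proof}

\section{Stability Analysis}\label{s4}
In the next statement, \emph{uniformly} means that the constants do not depend on the initial mode or the initial time. We write the estimates with initial time $0$; another initial time amounts to shifting the rates.

\begin{theorem}\label{th1}
Under Assumptions \ref{as1} and \ref{as2}, the following are equivalent.
\begin{enumerate}
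\item[(i)] There are $C$ and $\beta>\alpha$ such that, uniformly, for every $u_0$ and $\eta_0=0$, some full-information control achieves
\[
\E\big(\|u(t)\|_{L^2}^2+\|\eta_t\|_{L^2}^2\big)\le Ce^{-\beta t}\|u_0\|_{L^2}^2 .
\]
\item[(ii)] Condition \eqref{R} holds.
\item[(iii)] There are $C$, $\Gamma$, $\beta>\alpha$ and an output-feedback controller such that, uniformly, for all $u_0$, $\eta_0$ and $n$,
\begin{equation}\label{iss}
\E\big(\|u(t)\|_{L^2}^2+\|\eta_t\|_{L^\infty}^2\big)\le Ce^{-\beta t}\big(\|u_0\|_{L^2}^2+\|\eta_0\|_{L^\infty}^2\big)+\Gamma\int_0^te^{-\beta(t-s)}\E n(s)^2ds .
\end{equation}
\end{enumerate}
When they hold, the controller \eqref{read}--\eqref{mark} achieves \eqref{iss} with $\Gamma=e^{C/w}$ for every sufficiently small $w$.
\end{theorem}

For the boundary sensor the theorem applies to every $\alpha\ge0$. The two information patterns therefore have the same supremum of achievable decay rates.

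We first bound the defect and then insert the bound in \eqref{id}. Both steps assume \eqref{R}.

\begin{Lemma}\label{le:def}
Under the controller \eqref{read}--\eqref{mark}, for $t\ge t_{k_0}+L+1$ and with $\Gamma=e^{C/w}$,
\begin{equation}\label{defect}
\E\xi(t)^2\le Cw\int_{t-L-2}^tf(s)\,ds+\Gamma\int_{t-L-2}^t\E n(s)^2ds .
\end{equation}
\end{Lemma}

\begin{proof}
Let $t\in I_k$, and write $\nu=\nu(t-L-2,t)$. Call the reading $\hat\theta_{k'}$ \emph{false} if $\theta$ is constant on $O_{k'}$ and $\hat\theta_{k'}$ differs from that constant.

\emph{Case 1: some reading with $t_k-1-w<t_{k'}\le t_k$ is false.} Let $i$ be the true mode on $O_{k'}$ and let $j$ be the reading. By Lemma \ref{le:fil}(a), the filter output is within $e^{C/w}\nu$ of $U_{l(k',i)}$. Since $j$ is a minimizer in \eqref{read},
\[
|U_{l(k',i)}-U_{l(k',j)}|\le2e^{C/w}\nu .
\]
Let $l$ be the larger of these two indices. Then $t_l\ge t-L-4w\ge t_{k_0}$, and \eqref{sep} gives $w\rho_l\le4e^{C/w}\nu$. By \eqref{Srho} and \eqref{grow}, $S(t)+|U(t)|\le e^{C/w}\nu$. Hence $|\xi(t)|\le e^{C/w}\nu$.

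\emph{Case 2: none of these readings is false.} Let $\iota(s)$ be the indicator of a jump of $\theta$ in $(s-2w,s]$. If $s\in[t_k-1,t]$ and $\iota(s)=0$, the reading in force at time $s$ equals $\theta(s)$. Thus \eqref{err} gives
\[
|\hat z_k-z(t_k)|\le C\nu+C\sum_j\int_{t-2}^t\iota(s)|U(s-\tau_j)|\,ds .
\]
If $\iota(t)=0$, then \eqref{law}, \eqref{lip} and \eqref{rhoS} give $|\xi(t)|\le C|\hat z_k-z(t_k)|+Cw(S(t_k)+\nu)$. If $\iota(t)=1$, then \eqref{grow} gives $|\xi(t)|\le C(S(t_k)+\nu)$. Now use \eqref{Sbasic} to pass from $S(t_k)$ to $S(t_{k-2})$.

In both cases we obtain
\[
|\xi(t)|\le C(w+\iota(t))S(t_{k-2})+C\int_{t_{k-2}}^{t_k}|U|+C\sum_j\int_{t-2}^t\iota(s)|U(s-\tau_j)|\,ds+e^{C/w}\nu .
\]
The variable $S(t_{k-2})$ is $\F_{t-2w}$-measurable, $U(s-\tau_j)$ is $\F_{s-2w}$-measurable, and $\E[\iota(s)\mid\F_{s-2w}]\le2q^\star w$. Square the inequality, apply Cauchy--Schwarz to the integrals and take expectations. The first bound of \eqref{Sbasic} then gives \eqref{defect}.
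\end{proof}

\begin{Proposition}\label{pr:en}
There are $w_0>0$ and $\beta_0\in(\alpha,-2\mu_{N+1})$ with the following property. Suppose that $w\le w_0$, that $f$ is locally integrable, and that \eqref{defect} holds with some $\Gamma$ for all $t\ge T_1$, where $T_1\ge L+2$. Then, for $\beta\in[\alpha,\beta_0]$ and $t\ge T_1$,
\begin{equation}\label{energy}
\int_{T_1}^te^{\beta s}f(s)\,ds\le C\int_{T_1-L-2}^{T_1}e^{\beta s}f(s)\,ds+C\Gamma\int_0^te^{\beta s}\E n(s)^2ds .
\end{equation}
\end{Proposition}

\begin{proof}
By \eqref{id}, $(e^{\beta s}W)'=e^{\beta s}\big((\beta-\alpha)W+\E\xi^2-f\big)$ almost everywhere. Also $0\le W(s)\le C\int_{s-L}^sf$, by \eqref{Sbasic}. For $\beta\le\alpha+1$, integration and Fubini's theorem give
\[
\int_{T_1}^te^{\beta s}f\le e^{\beta T_1}W(T_1)+C(\beta-\alpha+w)\int_{T_1-L-2}^te^{\beta s}f+C\Gamma\int_0^te^{\beta s}\E n^2 .
\]
It suffices to choose $\beta_0$ and $w_0$ with $C(\beta_0-\alpha+w_0)\le\frac12$.
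\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Taking $n=0$ shows that (iii) implies (i). Multiplying the bound in (i) by $e^{\alpha t}$ and integrating gives (ii).

Assume (ii). Take $w\le w_0$, $\beta=\beta_0$ and $T_1=t_{k_0}+L+1$. Let $\mathcal B(t)$ be the right side of \eqref{iss} with $\Gamma=e^{C/w}$. The function $e^{\beta t}\mathcal B(t)$ is nondecreasing.

By \eqref{grow}, $f$ is locally bounded, and
\[
|z(t)|+|U(t)|\le C\big(\|u_0\|_{L^2}+\|\eta_0\|_{L^\infty}+\nu(0,t)\big)\qquad(0\le t\le T_1).
\]
With Lemma \ref{le:def} and Proposition \ref{pr:en}, this gives $\int_0^te^{\beta s}f\le Ce^{\beta t}\mathcal B(t)$. For $t\ge T_1$, apply \eqref{grow} from the last grid point before $t-\tb$, and bound $S$ there by \eqref{Sbasic}. We conclude that, for all $t\ge0$,
\[
\E\Big(|z(t)|^2+\sup_{[t-\tb,t]}U^2\Big)\le C\mathcal B(t).
\]

Let $u^\perp$ be the part of $u$ on the modes $m>N$, and choose $\gamma\in(\beta/2,-\mu_{N+1})$. The kernel from $v$ to $u^\perp$ has norm at most $Ct^{-3/4}e^{-\gamma t}$. By Minkowski's inequality,
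\[
\big(\E\|u^\perp(t)\|_{L^2}^2\big)^{1/2}\le e^{-\gamma t}\|u_0\|_{L^2}+C\int_0^t\frac{e^{-\gamma(t-s)}}{(t-s)^{3/4}}\mathcal B(s)^{1/2}ds\le C\mathcal B(t)^{1/2}.
\]
This proves \eqref{iss}. By Lemma \ref{le:lq}, the constants are unaffected by a shift of the rates.
\end{proof}

\section{Performance Analysis}\label{s5}
In this section $\alpha=0$ and $\eta_0=0$. Fix $u_0$, the initial mode and a time $T_0\ge L$. We consider controllers that know $u_0$ and are causal in $y$ and in $\theta(\min\{t,T_0\})$. Thus the delay is disclosed up to $T_0$ and never afterwards. We allow this start-up because $y^\circ$ carries no information about $\theta$ before the first command arrives.

Let
\[
J=\E\int_0^\infty(|z|^2+U^2)\,dt,\qquad
J(\sigma)=\inf_{\text{controllers}}\ \sup_{n:\ \E\int_0^\infty n^2\le\sigma^2}J .
\]
Let $J^*$, $U^*$, $X^*$ and $f^*$ refer to the optimal feedback of Lemma \ref{le:lq}. On bounded intervals, $U^*$ and $X^*$ have deterministic bounds by Gronwall's inequality. By \eqref{lip}, each $K(t,j)X^*(t)$ is then Lipschitz in $t$. So $U^*$ jumps only when $\theta$ does. Put
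\[
\Delta U^*(s)=U^*(s)-U^*(s-),\qquad \kappa=\E\sum_{s>T_0}|\Delta U^*(s)|^2 .
\]
This number is finite, since $\kappa\le Cq^\star\int_0^\infty\E\|X^*\|^2\le CJ^*$.

\begin{theorem}\label{th2}
Let Assumptions \ref{as1}, \ref{as2} and condition \eqref{R} hold with $\alpha=0$. In the setting above,
\[
\lim_{\sigma\downarrow0}\ \big(J(\sigma)-J^*\big)\log\frac1\sigma=\frac{\kappa d^2}{4}.
\]
\end{theorem}

Put $h_\sigma=d^2/(4\log(1/\sigma))$. We show that the noise can conceal every jump for almost this long, and that a controller can identify nearly every jump soon afterwards.

Both bounds use two facts. First, a control of finite cost has $W(t)\to0$ by \eqref{Sbasic}, so \eqref{id} gives
\begin{equation}\label{gap}
J-J^*=\E\int_0^\infty\xi^2 .
\end{equation}
Second, the differences $X^e=X-X^*$ and $U^e=U-U^*$ form a motion from the zero state, with $U^e=K(t,\theta(t))X^e+\xi$. Gronwall's inequality gives
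\begin{equation}\label{close}
\sup_{[0,T]}\|X^e\|\le C_T\int_0^T|\xi|,\qquad \int_0^T|U^e|^2\le C_T\int_0^T\xi^2 .
\end{equation}

Fix $T>T_0$ and $\varepsilon\in(0,\frac18)$. Below, the constants in $O(\cdot)$ and $C_T$ may depend on $T$, $\varepsilon$ and $u_0$, but not on $\sigma$, the noise or the sample path.

\subsection{Lower bound}
Let $h=(1-\varepsilon)h_\sigma$ and $g_h=g\mathbf 1_{[0,h]}$. By Lemma \ref{le:fil}(d), $\|g_h\|_{L^1}=o(\sigma)$. It suffices to consider controllers whose worst-case cost is at most $J^*+1$. Against such a controller, use the noise
\[
n=-g_h*v .
\]
Since $\tau_1>0$, the closed loop with this noise is defined step by step.

This noise is admissible when $\sigma$ is small. Otherwise, switch it off when its pathwise energy reaches a constant level. The mean energy is continuous in that level, so we can make it equal to $\sigma^2$. Under the stopped noise, causality and Young's inequality give
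\[
\sigma^2\le\|g_h\|_{L^1}^2\,\E\int_0^\infty v^2\le r\|g_h\|_{L^1}^2(J^*+1)=o(\sigma^2),
\]
which is a contradiction.

With this noise, $y$ is the deterministic free response plus $(g-g_h)*v$. Therefore $U(t)$ is $\F_{t-h}$-measurable for $t\ge T_0+h$. Write $\xi(t)=H(t)-U^*(t)-e(t)$, where
\begin{align*}
H(t)&=U(t)-K(t-h,\theta(t-h))X^e(t-h),\\
e(t)&=K(t,\theta(t))X^e(t)-K(t-h,\theta(t-h))X^e(t-h).
\end{align*}
If $\theta$ does not jump in $(t-h,t]$, then \eqref{lip} gives $|e(t)|\le Ch\|X^e(t-h)\|+C\int_{t-h}^t|U^e|$. If it jumps, the same bound holds without the factor $h$, and this event has conditional probability at most $q^\star h$. Hence \eqref{close} gives $\E\int_h^Te^2\le C_Th\,\E\int_0^T\xi^2$. Since $H(t)$ is $\F_{t-h}$-measurable, the triangle inequality and \eqref{gap} yield
\begin{equation}\label{var}
(1+C_T\sqrt h)^2(J-J^*)\ge\int_{T_0+h}^T\E\operatorname{Var}\big(U^*(t)\mid\F_{t-h}\big)\,dt .
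\end{equation}

We have $U^*(t)-U^*(t-h)=\sum_{t-h<s\le t}\Delta U^*(s)+O(h)$. The conditional mean of this increment is $O(h)$. The jumps are bounded, their expected number in $(t-h,t]$ is $O(h)$, and the expected number of pairs of them is $O(h^2)$. So the integrand in \eqref{var} equals
\[
\E\sum_{t-h<s\le t}|\Delta U^*(s)|^2+O(h^2).
\]
Its integral is $h\,\E\sum_{T_0<s\le T}|\Delta U^*(s)|^2+O(h^2)$. Let $\sigma\to0$, then $\varepsilon\to0$ and $T\to\infty$. We obtain $\liminf(J(\sigma)-J^*)/h_\sigma\ge\kappa$.

\subsection{Upper bound}
Now set
\[
h=h_\sigma,\qquad w=c_0h,\qquad \ell=h^{3/4},\qquad \delta=h^{3/2},\qquad a_0=\frac{h}{1-3\varepsilon}.
\]
Choose $c_0\ge3$, independently of $T$ and $\varepsilon$, so that every factor $e^{C/w}$ in Sections \ref{s2}--\ref{s4} is at most $\sigma^{-1/4}$. For small $\sigma$ we have $a_0+\delta<2h<w<\ell/10$. By Lemma \ref{le:fil}(d),
\begin{equation}\label{Fsize}
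F(a)=\sigma^{1-3\varepsilon+o(1)}\quad(|a-a_0|\le\delta),\qquad
F(a-\delta)\le e^{-c/\sqrt h}F(a)\quad(a\le2h).
\end{equation}
Let $T'$ be the first grid point after $T+L+2$, and let $M$ be the number of jumps in $[0,T']$. The moments of $M$ are bounded by those of a Poisson variable.

\medskip\noindent\emph{Step 1: the controller.}
On $[0,T')$ the controller keeps a mode estimate $\tilde\theta(t)$ and simulates
\[
\dot{\tilde z}=A\tilde z+BU(t-\tau_{\tilde\theta(t)}),\qquad \tilde z(0)=z(0).
\]
At grid points it applies \eqref{law}--\eqref{mark} with $(\tilde\theta(t_k),\tilde z(t_k),1)$ in place of $(\hat\theta_k,\hat z_k,\rho_k)$. For $t_k>\tb+2w$ it also computes the readings \eqref{read} from these values $U_l$.

The default estimate on $I_k$ is $\theta(t_k)$ if $t_k\le T_0$, and otherwise the most frequent of the last five readings. The estimate $\tilde\theta$ equals the default except after an \emph{alarm}. An alarm $(t,j)$ sets $\tilde\theta=j$ until the first grid point after $t+2\ell$, and blocks other alarms during that period. It also resets the command to $K(t,j)(\tilde z(t),\eta_t)$ for the rest of the current cell. We call that cell \emph{irregular}.

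Up to time $T_0$, each disclosed jump raises the alarm $(t,\theta(t))$ unless it is blocked. At the times $t\in\delta\mathbb Z\cap(T_0,T]$, the controller makes the following test. With $i$ the default estimate at $t$, let
\[
R=\chi_\ell*y-(\chi_\ell*g)*U(\cdot-\tau_i),\qquad D_j(s)=U(s-\tau_j)-U(s-\tau_i).
\]
It raises the alarm $(t,j)$ if, for some $a\in[a_0,a_0+\delta]$, we have $|D_j(t-a)|\ge w/2$ and
\begin{equation}\label{test}
|R(t-b)-D_j(t-a)F(a-b)|\le h^{10}F(a-b)\qquad\text{for }b=0\text{ and }b=\delta .
\end{equation}
From $T'$ on, it is the controller \eqref{read}--\eqref{mark}, with $\hat v$ formed from the readings.

Whatever the estimates are, Gronwall's inequality bounds $U$, $\tilde z$ and $z$ by $C_T$ on $[0,T')$. The event $\|n\|_{L^2(0,\infty)}>\sigma^{1-\varepsilon}$ has probability at most $\sigma^{2\varepsilon}$, so it contributes $o(h)$ to $\E\int_0^{T'}\xi^2$. In Steps 2--4 we work on its complement. There
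\[
|\psi_{\ell_0}*n|<w/4,\qquad |\chi_\ell*n|\le\sigma^{1-2\varepsilon}.
\]

\medskip\noindent\emph{Step 2: a bound for all jump patterns.}
By \eqref{mark}, the reading $\hat\theta_k$ equals $i$ if $\theta=i$ on $O_k$ and the cell $l(k,i)$ is regular. Alarms are at least $2\ell$ apart. While the mode is constant, irregular cells therefore spoil at most one of five consecutive readings. It follows that the default estimate at $t$ is correct if there is no jump in $(t-6w,t]$.

If there is no jump in $(t-\ell-\delta,t]$, Lemma \ref{le:fil}(c) gives $|R(t)|\le\sigma^{1-2\varepsilon}$. The test then fails by \eqref{Fsize}. So every alarm follows a jump within time $\ell+\delta$, and
\begin{equation}\label{coarse}
\tilde\theta(t)=\theta(t)\quad\text{unless $\theta$ jumps in }(t-4\ell,t].
\end{equation}
In particular, $|\tilde z-z|=O(\ell M)$. By \eqref{lip},
\[
\xi(t)=\big(K(t,\tilde\theta(t))-K(t,\theta(t))\big)X(t)+O(\ell(1+M)).
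\]
Thus $\int_0^{T'}|\xi|=O(\ell(1+M))$, and \eqref{close} allows us to replace $X$ by $X^*$ in this formula. Using \eqref{coarse} for the cross term, we obtain
\begin{equation}\label{main}
\int_0^{T'}\xi^2=\int_0^{T'}\big|\big(K(t,\tilde\theta(t))-K(t,\theta(t))\big)X^*(t)\big|^2dt+O(\ell^2(1+M)^2).
\end{equation}

\medskip\noindent\emph{Step 3: identification of an isolated jump.}
Call a path \emph{good} if its jumps in $[0,T']$ satisfy three conditions.
\begin{itemize}
\item Each jump is more than $10\ell$ away from $T_0$ and $T$.
\item The distance between any two jumps is more than $10\ell$ away from each of $0,\tau_1,\dots,\tau_r$.
\item For each jump $s$ and each $j$, the point $s-\tau_j$ is more than $\delta$ away from $w\mathbb Z$.
\end{itemize}
Since the jump intensity is bounded, the other paths have probability $O(\ell+\delta/w)=O(h^{1/2})$.

On a good path, consider a jump from $i$ to $j$ at a time $s\in(T_0,T]$. We claim that $\tilde\theta=i$ after $s$ until an alarm occurs, that the alarm occurs by time $s+a_0+\delta$, and that it names $j$.

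No earlier alarm is in force at $s$. On $[s,s+2h]$, at most one of the last five readings is affected by the jump, and at most one of the others by an irregular cell. The default estimate is therefore still $i$.

The cells containing the points $s-\tau_l$ are regular, by Step 2 and the second condition. By the third condition, each $D_l$ is constant on $[s-\delta,s+\delta]$. These constants, again denoted $D_l$, differ pairwise by at least $w/2$, and $D_i=0$. Since $\chi_\ell*g=F'$ on $[0,\ell/2]$, Lemma \ref{le:fil}(c) and \eqref{Fsize} give, for $s-\delta\le t\le s+2h$,
\begin{equation}\label{res}
\begin{aligned}
R(t)&=D_jF(t-s)+O\big(F(t-s-\delta)+\sigma^{1-2\varepsilon}\big)\\
&=D_jF(t-s)+O\big(h^{20}F(t-s)+\sigma^{1-2\varepsilon}\big).
\end{aligned}
\end{equation}
Some test time $t$ has $t-s\in[a_0,a_0+\delta]$. At that time, $j$ passes \eqref{test} with $a=t-s$. So an alarm occurs by $s+a_0+\delta$.

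Let $(t,j')$ be the first alarm at or after $s$, let $a$ be its parameter in \eqref{test}, and put $a_*=t-s$. For $b\in\{0,\delta\}$, the test gives $|R(t-b)|\ge\frac w4F(a-b)$. By \eqref{Fsize}, this exceeds $\sigma^{1-2\varepsilon}$ by more than any power of $1/h$. Comparing \eqref{test} with \eqref{res} shows that $a_*>\delta$ and
\begin{equation}\label{match}
D_jF(a_*-b)=D_{j'}(t-a)F(a-b)\,\big(1+O(h^9)\big),\qquad b\in\{0,\delta\}.
\end{equation}
Let $\Lambda(a)=\log F(a)-\log F(a-\delta)$. Dividing the two relations gives $\Lambda(a_*)-\Lambda(a)=O(h^9)$. By Lemma \ref{le:fil}(d), $\Lambda'\le-c\delta/h^3\le-1$ on $(\delta,2h]$. Hence $a_*-a=O(h^9)$.

It follows that $D_{j'}(t-a)=D_{j'}$ and $F(a_*)/F(a)=1+O(h^7)$. Now \eqref{match} gives $D_j-D_{j'}=O(h^7)$, which forces $j'=j$. This proves the claim. When the alarm expires, the default estimate is $j$, and by Step 2 no further alarm occurs before the next jump.

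\medskip\noindent\emph{Step 4: the cost up to $T'$.}
Consider the integral on the right of \eqref{main} on a good path. Jumps before $T_0$ contribute nothing. A jump $s\in(T_0,T]$ contributes at most $(a_0+\delta)|\Delta U^*(s)|^2+O(h^2)$, by Step 3. A jump $s\in(T,T']$ contributes at most $Cw\|X^*(s)\|^2$, because the default estimate is correct after time $6w$. This $C$ does not depend on $T$.

On the other paths the integral is $O(\ell M)$, by \eqref{coarse}. H\"older's inequality with exponents $3$ and $3/2$ bounds their contribution by $O(\ell h^{1/3})=o(h)$. Also $\ell^2=o(h)$. Therefore
\begin{equation}\label{head}
\E\int_0^{T'}\xi^2\le\frac{\kappa h}{1-3\varepsilon}+Cw\int_{T-\tb}^\infty f^*+o(h).
\end{equation}

\medskip\noindent\emph{Step 5: the cost after $T'$.}
For $t\ge T'$, the readings in the proof of Lemma \ref{le:def} involve only regular cells. That proof needs one change, in Case 1 when $t_l<T'$. The marker of that cell was formed with $1$ in place of $\rho_l$, so a false reading gives $w\le4e^{C/w}\nu$. Hence $S(T')\le C_T\le C_Te^{C/w}\nu$, and we apply \eqref{grow} from $T'$.

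Thus \eqref{defect} holds for $t\ge T'$ with $\Gamma=C_Te^{C/w}$. Integrate it, and use \eqref{energy} with $\beta=0$ and $T_1=T'$:
\[
\E\int_{T'}^\infty\xi^2\le Cw\int_T^{T'}f+C_Te^{C/w}\sigma^2\le Cw\int_T^\infty f^*+o(h).
\]
The last inequality follows from \eqref{close} and \eqref{head}. The cost is finite by \eqref{energy}, and all estimates are uniform over the admissible noises. By \eqref{gap},
\[
\limsup_{\sigma\downarrow0}\frac{J(\sigma)-J^*}{h_\sigma}\le\frac{\kappa}{1-3\varepsilon}+Cc_0\int_{T-\tb}^\infty f^* .
\]
Letting $\varepsilon\to0$ and $T\to\infty$ completes the proof of Theorem \ref{th2}.\qed

\section{Examples}\label{s6}
Let $V^\circ(j,X)$ and $K^\circ(j)$ be the value and the gain when all rates vanish. They exist because $(A,B)$ is controllable. The gain is the classical constant-delay predictor
\[
K^\circ(j)(\zeta,\eta)=k_j\Big(e^{A\tau_j}\zeta+\int_{(-\tau_j,0]}e^{-Aa}B\,\eta(da)\Big),
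\]
where the row vector $k_j$ comes from a matrix Riccati equation. For $\alpha=0$, every $k_j$ equals the delay-free optimal gain $k\ne0$.

\begin{Proposition}\label{pr:ex}
Fix any $\lambda$, delay values, $\alpha$ and $N$ as in Section \ref{s2}, and a sensor satisfying Assumption \ref{as2}.
\begin{enumerate}
\item[(a)] There is $q_0>0$ such that \eqref{R} holds whenever $q^\star\le q_0$. Moreover, for small $w$, the single controller \eqref{read}--\eqref{mark} with $K^\circ$ in place of $K$ achieves \eqref{iss} for all rates bounded by $q_0$.
\item[(b)] If the generator is $\gamma Q_0$ with $Q_0$ constant and irreducible, then \eqref{R} holds for all large $\gamma$.
\item[(c)] For the same generator, let $r\ge2$ and $\alpha=0$. For every $u_0$ outside a hyperplane, $\kappa>0$ for all small $\gamma>0$.
\end{enumerate}
\end{Proposition}

\begin{proof}
(a) Between consecutive jumps, apply the zero-rate case of \eqref{id} pathwise. Appendix \ref{apA} proves it for measure histories as well. Let $J_T$ be the weighted cost on $[t,T]$. The weighted jumps of $V^\circ(\theta,X)$ have expected absolute sum at most $Cq^\star(\|X\|^2+J_T)$. Hence
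\[
J_T+e^{\alpha(T-t)}\E V^\circ(\theta(T),X(T))=V^\circ(i,X)+\E\!\int_t^T\!e^{\alpha(s-t)}|U-K^\circ(\theta)X(s)|^2ds+O(q^\star)(\|X\|^2+J_T).
\]
For small $q^\star$, the feedback $U=K^\circ(\theta)X$ gives \eqref{R} and $V\le V^\circ+Cq^\star\|X\|^2$. The optimal control gives $V\ge V^\circ-Cq^\star\|X\|^2$ as $T\to\infty$. By polarization and \eqref{Kdef}, $K=K^\circ+O(q^\star)$.

Using $K^\circ$ thus changes $U_k$ by $O(q^\star\rho_k)$, apart from the marker. This replaces $Cw$ by $C(w+(q^\star)^2)$ in \eqref{defect}. The constants are uniform for small $q^\star$, so the proof of Theorem \ref{th1} applies.

(b) Let $\varpi$ be the invariant distribution. Start from $(\zeta,0)$ at time $t$. The $\mu_m$ are distinct and $b_m\sum_j\varpi_je^{-\mu_m\tau_j}\ne0$. So there is a bounded deterministic control, supported in $[t,t+1]$ and linear in $\zeta$, that steers $\dot z=Az+B\sum_j\varpi_jU(s-\tau_j)$ to zero at $t+L$. Under this control the true plant has zero history at $t+L$, and
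\[
z(t+L)=\sum_j\int_t^{t+L}e^{A(t+L-s)}BU(s-\tau_j)\big(\mathbf 1\{\theta(s)=j\}-\varpi_j\big)ds .
\]
The expected product of two such centered indicators at times $s,s'$ is $O(e^{-c\gamma|s-s'|})$. Hence $\E|z(t+L)|^2\le C|\zeta|^2/\gamma$. When $Ce^{\alpha L}<\gamma$, repeating the construction gives \eqref{R}.

(c) Let $i$ be the initial mode, $A_c=A+Bk$ and $p=e^{A\tau_i}z(0)$. With zero rates, the optimal motion has $U^\circ(t)=ke^{A_ct}p$ for $t\ge0$ and $z^\circ(t)=e^{A_c(t-\tau_i)}p$ for $t\ge\tau_i$. The same control is optimal in mode $j$ when paired with $e^{A_c(t-\tau_j)}p$. Thus, for $t\ge\tb$,
\[
K^\circ(j)X^\circ(t)-U^\circ(t)=ke^{A\tau_j}e^{A_ct}\big(e^{-A_c\tau_i}-e^{-A_c\tau_j}\big)p .
\]
Choose $j\ne i$ with $(Q_0)_{ij}>0$. The matrix in parentheses is invertible, because $A_c$ is Hurwitz. So the expression is nonzero at $t=T_0$ unless $u_0$ lies in a hyperplane. By (a), $K=K^\circ+O(\gamma)$. Counting only a first jump in $(T_0,T_0+1)$ now gives $\liminf_{\gamma\downarrow0}\kappa/\gamma>0$.
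\end{proof}

Hence one noisy boundary sensor stabilizes the plant for any reactivity and any spread of delay values, provided that the switching is slow enough or, for a scaled irreducible chain, fast enough.

\section{Conclusion}\label{s7}
For the reaction-diffusion plant with a finite Markov input delay of known law, measuring the distributed state and the delay does not enlarge the set of uniformly mean-square stabilizable systems or improve the supremal decay rate. One noisy boundary measurement suffices. In the quadratic problem of Section \ref{s5}, the leading effect of the noise is to postpone the response to each jump by $d^2/(4\log(1/\sigma))$.

We have not reduced condition \eqref{R} to a closed formula at intermediate switching rates, and in general the gain $K$ requires solving an infinite-dimensional linear-quadratic problem. Unknown delay values and errors in the plant model are not covered.

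\appendix
\section{Proof of Lemma \ref{le:lq}}\label{apA}
Applying zero control for time $L$ empties the history, so \eqref{R} gives $V(t,i,X)\le C\|X\|^2$. The finite-cost pairs $(z,U)$ from $X$ form a closed affine subspace of a weighted $L^2$ space. Its element of least norm depends linearly on $X$. Hence $V(t,i,\cdot)$ is a quadratic form. Let $P(t,i;\cdot,\cdot)$ be its bilinear form. Let $\mathbf e_a$ be the state with $\zeta=0$ and a unit mass at $-a$, and define
\begin{equation}\label{Kdef}
K(t,i)X=-P(t,i;X,\mathbf e_0).
\end{equation}
The optimal control is a bounded linear function of $X$, so it can be concatenated measurably with an earlier control. The Markov property then gives Bellman's principle:
\begin{equation}\label{bell}
V(t,i,X)=\inf_U\mathcal Q(U),\quad
\mathcal Q(U)=\E\Big[\int_t^{t+\delta}\!\!e^{\alpha(s-t)}(|z|^2+U^2)ds+e^{\alpha\delta}V\big(t+\delta,\theta(t+\delta),X(t+\delta)\big)\Big].
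\end{equation}
Here $0<\delta<\tau_1$. Integrals without limits below are over $[t,t+\delta]$.

\medskip\noindent\emph{Step 1: histories of zero mass.}
Let $Y=(0,\eta)$, where $\eta$ has total mass zero and is supported in $[-\delta,0]$. Under zero control from time $t$, formula \eqref{motion} gives
\[
z_Y(s)=\int_{[-\delta,0]}\big(\Phi_t(s,t+a)-\Phi_t(s,t)\big)\eta(da).
\]
On $[t,t+L]$ this is always $O(\|Y\|)$. It is $O(\delta\|Y\|)$ unless $s$ or a jump of $\theta$ lies in one of the intervals $[t+\tau_j-\delta,t+\tau_j]$. Therefore
\begin{equation}\label{dip}
\E\Big[\int_t^{t+L}|z_Y|^p+|z_Y(t+L)|^p\Big]\le C\delta\|Y\|^p,\qquad p=1,2.
\end{equation}
The case $p=2$ gives $V(t,i,Y)\le C\delta\|Y\|^2$. By Cauchy--Schwarz,
\begin{equation}\label{half}
|P(t,i;X,Y)|\le C\sqrt\delta\,\|X\|\|Y\| .
\end{equation}

\medskip\noindent\emph{Step 2: continuity of the gain.}
The control does not affect $z$ before $t+\tau_1$. So $X(t+\delta)=X^0+Z$, where $X^0$ is the state under zero control and $Z$ is the newly written history, with $\|Z\|=\int|U|$. We have
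\[
2e^{\alpha\delta}|P(t+\delta,\cdot\,;X^0,Z)|\le\int U^2+C\delta\|X\|^2 .
\]
Thus the infimum in \eqref{bell} is $\mathcal Q(0)+O(\delta\|X\|^2)$.

Let $X^i$ be the value of $X^0$ when the mode stays at $i$, an event of probability $1-O(\delta)$. Then $V(t,i,X)=V(t+\delta,i,X^i)+O(\delta\|X\|^2)$. The map $X\mapsto X^i$ is linear and sends $\mathbf e_0$ to $\mathbf e_\delta$. Polarization gives
\begin{equation}\label{shift}
K(t,i)X=K(t+\delta,i)X^i-P(t+\delta,i;X^i,\mathbf e_\delta-\mathbf e_0)+O(\delta\|X\|).
\end{equation}
By \eqref{half}, $K(t+\delta,i)X^i=K(t,i)X+O(\sqrt\delta\|X\|)$. In particular, $K(s,\theta(s))X(s)$ is continuous between the jumps of $\theta$.

\medskip\noindent\emph{Step 3: the identity.}
The history of $Z-(\int U)\mathbf e_0$ has zero mass. If no jump occurs, \eqref{half} and \eqref{shift} therefore give
\[
P(t+\delta,i;X^0,Z)=-K(t,i)X\int U+O\Big(\sqrt\delta\,\|X\|\int|U|\Big).
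\]
By Cauchy--Schwarz, the event of a jump adds an expected error of at most $C\delta\|X\|(\E\int U^2)^{1/2}$. Also $V(t+\delta,\cdot\,,Z)\le C\delta\int U^2$. Completing the square, we get
\begin{equation}\label{step}
\mathcal Q(U)=c(t,i,X)+\E\int|U-K(t,i)X|^2+O(\sqrt\delta)\Big(\delta\|X\|^2+\E\int U^2\Big),
\end{equation}
where $c(t,i,X)$ does not depend on $U$. For small $\delta$, taking the infimum shows that $c(t,i,X)=V(t,i,X)+O(\delta^{3/2}\|X\|^2)$.

The computation of \eqref{step} remains valid, conditionally on $\F_t$, for $(\F_t)$-progressive controls. Apply it on each interval of a uniform partition, multiply by $e^{\alpha t}$ and sum. The errors total $O(\sqrt\delta)$. By Step 2 and dominated convergence, the limit is \eqref{id}. This argument also covers initial histories that are measures.

The feedback $U=K(s,\theta(s))X(s)$ defines a linear Volterra equation with a bounded kernel. It has a unique adapted solution $X^*$, and $\|X^*(s)\|\le Ce^{C(s-t)}\|X\|$ pathwise. By \eqref{id}, its cost is at most $V(t,i,X)$, so it is optimal.

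\medskip\noindent\emph{Step 4: the Lipschitz estimate.}
Both sides of \eqref{id} are quadratic forms in the initial state and the control. Polarize with the optimal motion from $X$ and the zero-control motion from the state $Y$ of Step 1. The first motion has zero defect, so
\begin{align*}
P(t,i;X,Y)=\E\Big[&\int_t^{t+L}e^{\alpha(s-t)}z^*(s)^Tz_Y(s)\,ds\\
&+e^{\alpha L}P\big(t+L,\theta(t+L);X^*(t+L),(z_Y(t+L),0)\big)\Big].
\end{align*}
The pathwise bound on $X^*$ and \eqref{dip} with $p=1$ improve $\sqrt\delta$ to $\delta$ in \eqref{half}. Then \eqref{shift} gives $K(t+\delta,j)X^j=K(t,j)X+O(\delta\|X\|)$ for every $j$. Finally, along any path with an integrable history,
\[
\|X(t+\delta)-X^j\|\le C\int\big(|U(s)|+|v(s)-U(s-\tau_j)|\big)ds .
\]
This proves \eqref{lip}.\qed

\section{Proof of Lemma \ref{le:fil}}\label{apB}
We use the classical construction of a bump function by infinite convolution. Let $k_1=\lceil8e/\ell\rceil$, and let $\varphi_\ell$ be the convolution of the uniform probability densities on $[0,8e/k^2]$ for $k>k_1$. It is a probability density supported in $[0,\ell]$. On the imaginary axis, the transform of the $k$th factor has modulus at most $\min\{1,k^2/(4e|\omega|)\}$. This is at most $1/e$ when $k\le2\sqrt{|\omega|}$. Hence
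\[
|\widehat\varphi_\ell(i\omega)|\le e^{k_1+1-2\sqrt{|\omega|}} .
\]
Suppose that $G$ is entire and $|G(s)|\le Ce^{\sqrt{|s|}}$. Multiplication by $G$ does not increase exponential type. By the Paley--Wiener theorem, $G\widehat\varphi_\ell$ is the transform of a smooth function supported in $[0,\ell]$. By Fourier inversion, that function is bounded by $e^{C/\ell}$. This applies to $\mathcal N$, to $\mathcal D$ and, uniformly in $m$, to $\mathcal D(s)/(s-\mu_m)$.

\medskip\noindent(a) Put $\widehat\psi_\ell=\mathcal D\widehat\varphi_\ell/\mathcal N(0)$. This vanishes at every $\mu_m$, so $\psi_\ell$ annihilates the free response in \eqref{modal} for $t>\ell$. The kernel $\psi_\ell*g$ has transform $\mathcal N\widehat\varphi_\ell/\mathcal N(0)$. It is therefore supported in $[0,\ell]$ and has integral $1$.

\medskip\noindent(b) Define $\Psi_{m,\ell}$ by
\[
\widehat\Psi_{m,\ell}(s)=e^{-3\ell(s-\mu_m)/4}\,\frac{\mathcal D(s)\,\widehat\varphi_{\ell/4}(s)}{(s-\mu_m)\,\mathcal D'(\mu_m)\,\widehat\varphi_{\ell/4}(\mu_m)} .
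\]
This kernel is supported in $[3\ell/4,\ell]$. Its transform is $1$ at $\mu_m$ and $0$ at the other eigenvalues. Since $|\mathcal D'(\mu_m)|=1/(2m^2\pi^2)$ and $\widehat\varphi_{\ell/4}(\mu_m)\ge e^{-\lambda}$,
\begin{equation}\label{bio}
\|\Psi_{m,\ell}\|_{L^\infty}\le m^2e^{3\ell\mu_m/4}e^{C/\ell}.
\end{equation}
For $m\le N$, put $\Psi_m=\Psi_{m,1}/c_m$ and $\Theta_m(s)=b_me^{\mu_ms}-(\Psi_m*g)(s)$. The series for $g$ shows that $\Theta_m(s)=0$ for $s>1$. Formula \eqref{modal} then gives $u_m=\Psi_m*y^\circ+\Theta_m*v$ for $t>1$.

\medskip\noindent(c) Put
\[
\chi_\ell=\mathbf 1_{[0,\ell/2]}-\sum_{m\ge1}\Big(\int_0^{\ell/2}e^{-\mu_ms}ds\Big)\Psi_{m,\ell}.
\]
By \eqref{bio}, the series converges uniformly and is bounded by $Ce^{C/\ell}\sum_mm^2e^{\ell\mu_m/4}$, which is again of the form $e^{C/\ell}$. We have $\widehat\chi_\ell(\mu_m)=0$ for all $m$. So $\chi_\ell$ annihilates both the free response and $g$ at times greater than $\ell$.

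\medskip\noindent(d) For $x_0>0$, expanding \eqref{tf} in a geometric series gives
\[
g(s)=\frac{e^{\lambda s}}{x_0}\sum_{k\ge0}\big(\mathcal H(2k+1-x_0,s)-\mathcal H(2k+1+x_0,s)\big),\qquad
\mathcal H(x,s)=\frac{x\,e^{-x^2/(4s)}}{\sqrt{4\pi s^3}} .
\]
For $x_0=0$ the limit is $g(s)=-2e^{\lambda s}\sum_{k\ge0}\mathcal H_x(2k+1,s)$. Thus $g$ is holomorphic in the right half-plane, and
\[
g(s)=c\,s^{-p}e^{-d^2/(4s)}(1+O(|s|))\qquad\text{as }s\to0,\ |\arg s|\le\pi/4 .
\]
Here $c>0$, with $p=3/2$ if $x_0>0$ and $p=5/2$ if $x_0=0$.

Integration by parts along rays shows that taking a primitive preserves this form and replaces $p$ by $p-2$. Hence
\[
\log F(s)+\frac{d^2}{4s}-(4-p)\log s
\]
is holomorphic and bounded in the sector near $0$. Cauchy's estimates on the disc $|s-a|\le a/2$ give the stated asymptotics of the two derivatives.\qed

\end{document}
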